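\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\begin{document}
\title{Online Trajectory Optimization Without Gradient Feedback: Minimax Offline Regret Under a Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent moves at most $v$ per slot and observes, in each of $T$ slots, only the value of a time-varying utility at its own location. The region is convex, of unit diameter and fixed dimension. The utilities are concave, Lipschitz, bounded, and chosen in advance by an adversary. Against offline trajectories whose length is at most a given $P$, we show that the minimax expected regret is $\min\{T,\sqrt{T(1+P)/v}+T^{2/3}P^{1/3}\}$ up to polylogarithmic factors. In particular, at any fixed speed the regret against a fixed location is of order $\sqrt T$, whereas the standard reduction to switching costs gives $T^{2/3}$.

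Two applications are studied. For device-to-device communications among roads or obstacles, we show that convexity of the region is necessary: on every compact non-convex region, a sufficiently slow agent has regret $\tilde\Omega(T^{2/3})$. For a vessel that pays a cubic energy cost, the minimax regret against a fixed location is $\tilde\Theta(T^{4/7})$ in still water and $\tilde\Theta(T^{3/5})$ in bounded, measured, spatially uniform currents.
\end{abstract}

\section{Introduction}
An agent that plans its trajectory online cannot go far in one slot, and it senses the environment only where it is. Nutalapati, Bedi, Rajawat and Coupechoux \cite{source} cast such planning as online concave maximization with constraints that couple successive waypoints. For smooth and strongly concave utilities, their inexact online gradient ascent has offline regret $\mathcal O(\sqrt{T(\mathcal S_T+\mathcal G_T+E_T)})$, provided that its iterates are feasible. Here $\mathcal S_T$ is the squared path length of the offline optimum, $\mathcal G_T$ is the gradient variation, and $E_T$ is the cumulative squared gradient error.

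That bound is sublinear only if the gradient errors die out on average, which leaves open where the gradient is to come from. An agent with one sensor must obtain it by moving. The environment changes during the move, so a change in the reading may be due to either place or time. The speed limit then restricts how fast the agent can learn, as well as how fast it can react. Both applications in \cite{source} raise this issue.

\noindent\emph{\textbf{Rate-optimal trajectories:}} A user on a device-to-device (D2D) link can measure the quality of the link. A gradient requires the location of the partner, who may not wish to disclose it. We ask how well the user can do from its own measurements, and whether roads and obstacles change the answer.

\noindent\emph{\textbf{Energy-efficient trajectories:}} A vessel that searches for the peak of a drifting field pays for propulsion at a rate cubic in its speed through the water. Faster motion gives more information and costs more energy. We ask for the best balance.

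Existing tools give regret of order $T^{2/3}$ for such problems, even against a fixed location. One holds each decision of a bandit algorithm for $B$ slots and writes off the $1/v$ slots spent in transit \cite{adt}. The resulting bound $\sqrt{TB}+T/(vB)$ is at best of order $T^{2/3}v^{-1/3}$, and the exponent $2/3$ is optimal when switching carries a cost \cite{ddkp}. We show that for concave utilities on a convex region the transit need not be written off.

\noindent\textbf{Contributions:} We work in fixed dimension, on a region of unit diameter, with bounded Lipschitz concave utilities chosen in advance. We obtain (a) an algorithm for convex regions that uses one utility value per slot, never violates the speed limit, and has expected regret $\tilde{\mathcal O}(\sqrt{T(1+P)/v}+T^{2/3}P^{1/3})$ against trajectories of length at most a given $P$; (b) a lower bound that matches it up to logarithms whenever it is below $T$; (c) a proof that a compact region admits $\tilde{\mathcal O}(\sqrt T)$ regret against a fixed location at every fixed speed if and only if it is convex; and (d) the minimax exponents when motion costs energy, in still water and in measured, spatially uniform currents. Smoothness, strong concavity and slow variation of the utilities are not assumed. The constants in the upper bounds grow at least exponentially with the dimension.

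Sec.~II discusses earlier work. Sec.~III states the problem and the algorithm, and Sec.~IV the regret bounds. Secs.~V and VI treat the two applications, and Sec.~VII concludes. Complete proofs are in the supplementary material.

\section{Related Work}
Path-length bounds on dynamic regret go back to Zinkevich \cite{zink}. With gradients or full information, restricted movement has been studied through ramp constraints \cite{ramp}, movement budgets \cite{wang,patel}, and movement costs \cite{jacobsen}. In these models the agent does not have to move in order to learn. Extremum seeking \cite{krstic} does learn by moving, and its classical guarantees concern stability near a fixed optimum.

With value feedback and no speed limit, the problem is bandit convex optimization \cite{fkm}. Static regret $\tilde{\mathcal O}(\sqrt T)$ was obtained in one dimension in \cite{bdkp} and in general dimension in \cite{be,hazanli,ble}. Dynamic regret was studied in \cite{zhao}, and Liu et al.\ \cite{liu} obtain an upper bound with the term $T^{2/3}P^{1/3}$ for known $P$. That term is therefore not new in the absence of a speed limit. The algorithms attaining these rates may jump across the region in one slot.

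When a bandit learner pays for moving, the minimax regret is of order $T^{2/3}$ already for two actions \cite{ddkp}; metric movement costs are treated in \cite{klm}. In bandit linear control, $\tilde{\mathcal O}(\sqrt T)$ regret is known for smooth and strongly convex costs \cite{cassel,sunlu}. We know of no earlier $\sqrt T$ bound for adversarial Lipschitz concave utilities under a hard speed limit, and of no determination of the dependence on the speed.

Several ingredients below are borrowed. Exploring along the segment from the mean of a distribution to a sampled point is the one-dimensional kernel of \cite{ble}, and exploring at dyadic distances appears in \cite{bdkp}. Multiscale entropy on a tree comes from metrical task systems \cite{bcll} and is related to algorithmic chaining \cite{chaining}. We track by keeping probabilities bounded below \cite{hw}, and handle a delay by interleaving two learners \cite{wo}. The noise process in the lower bounds is that of \cite{ddkp}. The new ingredients are a randomly timed handover between decisions, and an exploration tree whose weights vary only on the scale of the corresponding edge. Our planner compares pairs of points, but unlike two-point feedback \cite{adx}, it never sees two values of the same utility.

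\section{General Trajectory Optimization Problem}
\subsection{Trajectory Utility Maximization}
The offline problem of \cite{source} is
\begin{align}\label{offline}
\max_{\x(1),\dots,\x(T)\in\X}\ &\sum_{t=1}^T U_t(\x(t))\\
\text{s. t. }\ &\x(1)=\mathbf s,\quad g_t(\x(t),\x(t+1))\le0,\nonumber
\end{align}
where $\X\subset\R^d$. The online agent starts at $\xh(1)=\mathbf s$. In slot $t$ it observes the single number $U_t(\xh(t))$ and then chooses $\xh(t+1)$, possibly at random. It knows $\X$, $T\ge4$, and its own location. We write $f_t=-U_t$, and set $f_t=0$ for $t>T$. Unmarked norms are Euclidean.

\subsection{Online Shuttle Ascent}
The algorithm, online shuttle ascent (OSA), takes a speed $v\in(0,1]$ and an accuracy $\epsilon=2^{-H}\in[1/T,1/2]$ with $H$ an integer. A \emph{planner} proposes pairs of points. A \emph{pilot} shuttles between the points of each pair and reports an estimate of the difference of their losses.

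\subsubsection{The pilot}
Put
\[
\tau=\lceil 2/v\rceil,\quad m=\lceil\log_2T\rceil,\quad L=(2m+1)\tau,
\]
and $N=\lceil T/L\rceil$. Stage $n\ge1$ consists of slots $(n-1)L+1,\dots,nL$. It is divided into epochs $j=-m,\dots,m$ of $\tau$ slots each. The pair $(\ba_n,\bb_n)\in\X^2$ is supplied at the start of stage $n$, and $\ba_0=\bb_0=\mathbf s$.

\emph{Shuttle.} For pair $n$, let $K=1+\lfloor2\norm{\bb_n-\ba_n}/v\rfloor$. Draw a uniform phase $\varphi\in\{0,\dots,2K-1\}$ and independent uniform signs $\sigma_i$, afresh for each pair. Write $t+\varphi=2Ki+i'$ with $0\le i'<2K$. If $i'<K$, call $t$ a \emph{rest slot} and set $\zeta_n(t)=\sigma_i$. Otherwise set $\zeta_n(t)=\sigma_i+(i'-K)(\sigma_{i+1}-\sigma_i)/K$. The shuttle is at
\[
\bq_n(t)=\tfrac12(\ba_n+\bb_n)+\tfrac12\zeta_n(t)(\bb_n-\ba_n).
\]

\emph{Handover.} Independently for each stage, draw an epoch $J_n$ with $\Pr(J_n=j)\propto2^{-|j|}$. If $t$ is slot number $i\in\{0,\dots,\tau-1\}$ of epoch $j$ in stage $n$, set
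\[
\lambda_n(t)=\begin{cases}0,&j<J_n,\\ i/\tau,&j=J_n,\\ 1,&j>J_n.\end{cases}
\]
Set $\lambda_{n-1}(t)=1-\lambda_n(t)$, and let all other weights be zero. The waypoint is
\begin{equation}\label{waypoint}
\xh(t)=\sum_n\lambda_n(t)\bq_n(t).
\end{equation}

\emph{Report.} Define the deterministic numbers $\phi_n(t)=\E\lambda_n(t)$, $o_n(t)=\Pr(\lambda_n(t)=1)$, and $\bar\phi_n(t)=\min\{\phi_n(t),3o_n(t)\}$. Let $I_n$ be the set of rest slots of pair $n$ in which $\lambda_n(t)=1$. At the end of stage $n+1$ the pilot computes
\begin{equation}\label{report}
\tilde Y_n=\frac4L\sum_{t\in I_n}\frac{\bar\phi_n(t)}{o_n(t)}\,\zeta_n(t)f_t(\xh(t)).
\end{equation}
It reports $Y_n$, which is $\tilde Y_n$ clipped at $\pm30\sqrt{\norm{\bb_n-\ba_n}+v}$.

\subsubsection{The planner}
Two copies of the planner are run with independent random choices. One serves odd $n$ and the other even $n$. Each sees only the reports on its own pairs.

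\emph{Grid.} Shift the dyadic grid by a uniform vector in $[0,1)^d$. For $0\le k\le H$, let $\mathcal Q_k$ be the set of half-open grid cubes of side $2^{-k}$ that meet $\X$. Let $\Theta$ contain one point of $\X$ from each cube of $\mathcal Q_H$. The state of the planner is a distribution $p$ on $\Theta$, initially uniform, in the set
\[
\mathcal P=\{p:\ p(\theta)\ge\epsilon/|\Theta|\text{ for all }\theta\}.
\]

\emph{Exploration tree.} A \emph{label} $(\be,r)$ consists of a signed coordinate vector $\be$ and a radius $r\in\{2^{-1},\dots,2^{-H}\}$. Put
\begin{align*}
\tilde\psi_{\be,r}(\y)&=\Big[\min\Big\{1,\ \frac{\ip{\be,\y}}r-1,\ 5-\frac{\norm\y_\infty}r\Big\}\Big]_+,\\
\psi_{\be,r}(\y)&=\tilde\psi_{\be,r}(\y)\Big/\max\Big\{1,\sum_{\be',r'}\tilde\psi_{\be',r'}(\y)\Big\}.
\end{align*}
Each node $\alpha$ of the tree carries a weight $c_\alpha(\theta)\ge0$ and, where this weight is positive, a point $\theta^\alpha$. At the root, $c_\emptyset=1$ and $\theta^\emptyset=\theta$. The mass and location of a node are
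\[
\bar c_\alpha=\E_{\theta\sim p}[c_\alpha(\theta)],\qquad \z_\alpha=\E_{\theta\sim p}[c_\alpha(\theta)\theta^\alpha]/\bar c_\alpha .
\]
With $\y=\theta^\alpha-\z_\alpha$, the child $\omega$ with label $(\be,r)$ has
\begin{equation}\label{child}
c_\omega=c_\alpha\,\psi_{\be,r}(\y)\frac{\ip{\be,\y}}r,\qquad \theta^\omega=\z_\alpha+\frac{r\,\y}{\ip{\be,\y}}.
\end{equation}
Here $c_\omega(\theta)=0$ whenever $c_\alpha(\theta)=0$. Children whose weight vanishes identically are discarded. Lemma~\ref{tree} shows that the depth is at most $d$. Let $\Omega$ be the set of non-root nodes. Write $\omega^-$ for the parent of $\omega$ and $|\omega|$ for its depth.

\emph{Choice of a pair.} Start a walk at the root. From $\alpha$, move to the child $\omega$ with probability $\bar c_\omega/(5\bar c_\alpha)$, and with the remaining probability halt for good. Let $Z_j$ be the location of the node occupied after $j$ steps. Draw $j$ uniformly from $\{1,\dots,d\}$ and propose $(Z_{j-1},Z_j)$. If step $j$ entered $\omega$, we say that $\omega$ is \emph{selected}. This has probability $\pi_\omega=5^{-|\omega|}\bar c_\omega/d$.

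\emph{Update.} Put $M_\omega=31\sqrt{\norm{\z_\omega-\z_{\omega^-}}+v}$. If $\omega$ was selected and the report is $Y$, set
\begin{equation}\label{estimate}
\ell(\theta)=\frac{c_\omega(\theta)}{\pi_\omega}(Y+M_\omega)-\sum_{\omega'\in\Omega}M_{\omega'}c_{\omega'}(\theta).
\end{equation}
If no node was selected, omit the first term. With $w_k=2^{-k}+v$, the next state is
\begin{gather}
\arg\min_{p'\in\mathcal P}\ \epsilon\ip{\ell,p'}+\mathcal D(p'\|p),\label{update}\\
\mathcal D(p'\|p)=\sum_{k=0}^Hw_k\sum_{Q\in\mathcal Q_k}p'(Q)\ln\frac{p'(Q)}{p(Q)}.\nonumber
\end{gather}
Thus OSA solves one convex program in $\mathcal O(\epsilon^{-d})$ variables per stage.

\subsection{Performance Analysis}
We use the following assumptions, in which the constants fix the units.
\begin{itemize}
\item[(A1)] \textbf{Region:} $\X$ is compact and convex, with diameter $1$.
\item[(A2)] \textbf{Utilities:} each $U_t$ is concave and $1$-Lipschitz, and $|U_t|\le1$.
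\item[(A3)] \textbf{Oblivious environment:} the sequence $(U_t)$ is fixed before the agent makes its random choices.
\item[(A4)] \textbf{Available speed:} for a known $v\in(0,1]$, $g_t(\x,\x')\le0$ whenever $\norm{\x'-\x}\le v$.
\end{itemize}
Assumption (A4) concerns the constraints alone, and feasibility of the iterates will be a conclusion. For a benchmark trajectory $\bu=(\bu(t))_{t\le T}$ in $\X$, which may depend on all the utilities, the offline regret is
\[
\Reg_T(\bu)=\sum_{t=1}^TU_t(\bu(t))-\sum_{t=1}^TU_t(\xh(t)).
\]
The regret in \cite{source} is the case in which $\bu$ solves \eqref{offline}.

\subsection{Parameter Variations and Error}
The only measure of variation that we need is the path length
\[
P_T(\bu)=\sum_{t=1}^{T-1}\norm{\bu(t+1)-\bu(t)}.
\]
Let $\mathcal R(T,v,P)$ be the infimum, over randomized policies with steps of length at most $v$, of the supremum of $\E[\Reg_T(\bu)]$ over utilities satisfying (A2)--(A3) and benchmarks with $P_T(\bu)\le P$.

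A bounded additive sensor error that does not depend on the agent's choices can be absorbed into $U_t$. This changes the regret of no trajectory, and (A2) is restored by rescaling. Such errors may be biased and need not die out.

\section{Regret Bounds and Analysis}
Throughout, $C$ denotes a constant depending only on $d$, and $c$ a positive absolute constant. Their values may change between occurrences. A tilde hides constants and powers of $\log T$ that may depend on $d$.

\begin{thm}\label{upper}
Under (A1)--(A4), every step of OSA has length at most $v$, so its trajectory is feasible. For every benchmark $\bu$, with $P_T=P_T(\bu)$,
\[
\E[\Reg_T(\bu)]\le C(\log T)^{2d+1}\Big(\epsilon T+\frac{1+P_T}{v\epsilon}+\frac{P_T}{\epsilon^2}\Big).
\]
\end{thm}

\begin{thm}\label{minimax}
Under (A1), for all $T\ge4$, $v\in(0,1]$ and $P\ge0$,
\[
\frac{c}{(\log T)^{3/2}}\le\frac{\mathcal R(T,v,P)}{\mathcal B(T,v,P)}\le C(\log T)^{2d+1},
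\]
where
\[
\mathcal B(T,v,P)=\min\Big\{T,\ \sqrt{\frac{T(1+P)}v}+T^{2/3}P^{1/3}\Big\}.
\]
The lower bound holds even for benchmarks whose steps have length at most $\min\{v,P/T\}$.
\end{thm}

Suppose that the benchmark has average speed $\bar v=P/T\le v$ and that $P\ge1$. Up to logarithms, the loss per slot is then $\sqrt{\bar v/v}+\bar v^{1/3}$. Additional speed improves the order of the regret until $v$ reaches $\bar v^{1/3}$, and not beyond.

\begin{IEEEproof}[Proof sketch]
By convexity of $f_t$, the loss in transit is at most a weighted average of the losses on the two shuttles. The agent cannot observe these losses while in transit. However, a slot that might be used for transit is, with comparable probability, used for measurement. Hence \eqref{report} estimates a loss that includes the transit slots.

A pair at distance $\rho$ can be crossed about $1/(\rho+v)$ times per epoch, so its report has magnitude of order $\sqrt{\rho+v}$. The tree bounds any convex function from below using differences along $\mathcal O(H^d)$ edges. The weight of an edge of length $\rho$ is $\mathcal O(1/\rho)$-Lipschitz. These two scales cancel in the analysis of \eqref{update}.

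For the lower bound, a location-independent offset is added to the utilities. It limits the information that the agent gains to a multiple of the distance it travels.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{minimax} also gives the minimax regret in terms of the squared path length used in \cite{source}. A benchmark with $\sum_t\norm{\bu(t+1)-\bu(t)}^2\le S$ has path length at most $P=\sqrt{TS}$. Conversely, steps of length at most $P/T$ give squared path length at most $S$. The minimax regret for a given $S$ is therefore $\tilde\Theta(\mathcal B(T,v,\sqrt{TS}))$.
\end{rem}

\begin{rem}
The dependence on $v$ requires both parts of OSA. Passing one value per stage to a method with regret $\sqrt N+N^{2/3}P^{1/3}$ would give $\sqrt{T/v}+T^{2/3}(P/v)^{1/3}$, up to logarithms. This discards the greater precision of short comparisons. For $P=1$ and $v=T^{-1/3}$ it is $T^{7/9}$, while the minimax order is $T^{2/3}$.
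\end{rem}

\section{D2D Trajectory Planning Problem}
\subsection{Utility and Constraint Functions}
Let the partner be at the unknown location $\y(t)$. Suppose that the measured link quality is
\[
U_t(\x)=b(t)-h(\norm{\x-\y(t)}),
\]
where $h$ is convex and non-decreasing and $b(t)$ is an arbitrary bounded offset. After normalization, (A2) holds for the squared-distance penalty of \cite{source} and for Huber penalties. It need not hold for the channel capacity, which is not concave in $\x$. With $g_t(\x,\x')=\norm{\x'-\x}-v$, Theorem~\ref{upper} applies although the user knows none of $\y(t)$, $h$ and $b(t)$.

If $T>\lceil1/v\rceil$, a destination in $\X$ can also be reached exactly. The user walks straight to it in the last $\lceil1/v\rceil$ steps. This adds at most $\lceil1/v\rceil$ to the regret, which the bound absorbs.

\subsection{Roads and Obstacles}
The analysis in \cite{source} requires a convex region, and its authors leave roads and obstacles open. With value feedback, non-convexity changes the attainable rate.

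\begin{thm}\label{roads}
Let $\X$ be compact and non-convex, with diameter $1$, and require (A2) on its convex hull. There are $v_\X,c_\X>0$ such that, for all $v\le v_\X$ and $T\ge4$,
\[
\mathcal R(T,v,0)\ge c_\X\,T^{2/3}(\log T)^{-3/2}.
\]
Consequently, a compact region of diameter $1$ satisfies $\mathcal R(T,v,0)=\tilde{\mathcal O}(\sqrt T)$ for every fixed $v$ if and only if it is convex.
\end{thm}

The reason is that an obstacle forces the agent off some segment. A concave utility can penalize that detour, which turns the speed limit into a movement cost.

\section{Energy-Efficient Trajectory Planning in Ocean Environments}
\subsection{Constraint and Energy Functions}
In a current $\mathbf v_o(t)$, a vessel with top speed $v_{\max}$ obeys $\norm{\x(t+1)-\x(t)-\mathbf v_o(t)}\le v_{\max}$. If $\norm{\mathbf v_o(t)}\le v_{\max}-v$, then (A4) holds and Theorem~\ref{upper} applies.

Now let the vessel choose its speed freely and pay energy $e_t(\Delta)$ for a displacement $\Delta$. The model in \cite{source} is $e_t(\Delta)=\norm{\Delta-\mathbf v_o(t)}^3$, up to a drag coefficient. We charge both trajectories. The \emph{energy-aware regret} is
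\[
\Reg_T(\bu)+\sum_{t<T}\big[e_t(\xh(t{+}1)-\xh(t))-e_t(\bu(t{+}1)-\bu(t))\big].
\]

\subsection{Energy vs Regret Analysis}
\begin{thm}\label{energy}
Assume (A1)--(A3), let $0\le P\le T$ be given, and let $T$ be sufficiently large. The minimax expected energy-aware regret against benchmarks with $P_T(\bu)\le P$ is as follows.
\begin{enumerate}
\item[(i)] If $e_t(\Delta)=\norm\Delta^\nu$ with $\nu\ge1$, it is
\[
\tilde\Theta\big(T^{\frac{\nu+1}{2\nu+1}}+T^{2/3}P^{1/3}\big).
\]
\item[(ii)] Fix $V\in(0,1]$ and let $e_t(\Delta)=\norm{\Delta-\mathbf v_o(t)}^3$. Suppose that the currents are fixed in advance, do not depend on location, have norm at most $V$, and are measured in their own slots. In the worst case over such currents it is
\[
\tilde\Theta\big(T^{3/5}+T^{2/3}P^{1/3}\big),
\]
with constants that may depend on $V$.
\end{enumerate}
\end{thm}

For $P=0$, part (i) runs from the switching-cost exponent $2/3$ at $\nu=1$ to the speed-limit exponent $1/2$ as $\nu\to\infty$. Cubic drag gives $4/7$ in still water, attained with speed limit $T^{-1/7}$. A current raises the exponent to $3/5$, because the energy of small excursions then has a quadratic term.

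\section{Conclusion}
For concave utilities on convex regions of fixed dimension, we determined up to logarithms the offline regret of a speed-limited agent that senses only utility values. A speed limit is compatible with $\sqrt T$ regret against a fixed location, whereas obstacles and energy costs force larger exponents. The optimal tuning uses a bound on the path length, and the environment is oblivious. It remains open whether Theorem~\ref{upper} holds with polynomial dependence on the dimension, which would matter for teams of agents.

\newpage
\onecolumn
\section*{Supplementary Material}
\setcounter{subsection}{0}

\subsection{Analysis of the Pilot}
For $1\le n\le N$, define the deterministic stage loss
\[
F_n=\frac1L\sum_t\bar\phi_n(t)f_t .
\]
The weight $\phi_n$ is supported on stages $n$ and $n+1$. Since $J_n$ and $J_{n+1}$ have the same law, $\phi_n(t)+\phi_n(t+L)=1$ for $t$ in stage $n$. Hence $\sum_t\phi_n(t)=L$, and $F_n$ is convex and $1$-Lipschitz. Given a benchmark $\bu$, let $\bu_n=\bu((n-1)L+1)$.

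\begin{lem}\label{pilot}
The trajectory \eqref{waypoint} starts at $\mathbf s$, stays in $\X$, and has steps of length at most $v$. Conditionally on $(\ba_n,\bb_n)$ and on the history of the planner that proposed it, the mean of $Y_n$ is within $48/T$ of $F_n(\bb_n)-F_n(\ba_n)$. Moreover,
\begin{equation}\label{reduction}
\E[\Reg_T(\bu)]\le L+2+2LP_T+L\sum_{n=1}^N\E\Big[\frac{F_n(\ba_n)+F_n(\bb_n)}2-F_n(\bu_n)\Big].
\end{equation}
\end{lem}

\begin{IEEEproof}
\emph{Feasibility.} We have $\lambda_0(1)=1$, and \eqref{waypoint} is a convex combination of points of $\X$. Each shuttle moves at most $\norm{\bb_n-\ba_n}/K\le v/2$ per slot. Between successive slots, including those at a stage boundary, weight at most $1/\tau\le v/2$ passes from one shuttle to the next. Since $\X$ has diameter $1$, the step has length at most $v$.

\emph{Independence.} For $t\in I_n$ we have $\xh(t)=\bq_n(t)$. Thus $Y_n$ depends only on pair $n$, its phase and signs, and $(J_n,J_{n+1})$. The planner that proposes pair $n$ has seen only $Y_{n-2},Y_{n-4},\dots$, which involve handovers up to $J_{n-1}$. Its history, pair $n$, and the shuttle $\bq_n$ are therefore jointly independent of $(J_n,J_{n+1})$, and hence of $\lambda_n$.

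\emph{The report.} Condition on this history and the pair. Drop the index $n$ from the pair and put $\rho=\norm{\bb-\ba}$. For $t\in I_n$,
\begin{equation}\label{split}
\zeta_n(t)f_t(\xh(t))=\zeta_n(t)\frac{f_t(\ba)+f_t(\bb)}2+\frac{f_t(\bb)-f_t(\ba)}2 .
\end{equation}
The signs are independent of $I_n$, and $\Pr(t\in I_n)=o_n(t)/2$. It follows that $\E\tilde Y_n=F_n(\bb)-F_n(\ba)$.

The sum \eqref{report} has at most $2L$ terms, and $\bar\phi_n/o_n\le3$. So $|\tilde Y_n|\le24$, and the second term of \eqref{split} contributes at most $12\rho\le12\sqrt{\rho+v}$ in absolute value. Given the phase and the handovers, the first term contributes $\sum_i\sigma_iA_i$ for fixed numbers with $|A_i|\le12K/L$ and $\sum_i|A_i|\le24$. Since $K/L\le(\rho+v)/(2m)$, we have $\sum_iA_i^2\le144(\rho+v)/m$. Hoeffding's inequality gives
\[
\Pr\Big(\Big|\sum_i\sigma_iA_i\Big|>18\sqrt{\rho+v}\Big)\le2e^{-m}\le2/T .
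\]
Clipping therefore changes the mean by at most $48/T$.

\emph{The loss.} By convexity, independence, and $\E[\zeta_n(t)\mid\ba_n,\bb_n]=0$,
\[
\E f_t(\xh(t))\le\sum_n\phi_n(t)\,\E f_t(\bq_n(t))\le\sum_n\phi_n(t)\,\E\frac{f_t(\ba_n)+f_t(\bb_n)}2 .
\]
Because $\sum_n\phi_n(t)=1$, this gives
\begin{equation}\label{weighted}
\E[\Reg_T(\bu)]\le\sum_{n=0}^N\sum_{t\le T}\phi_n(t)\,\E\Big[\frac{f_t(\ba_n)+f_t(\bb_n)}2-f_t(\bu(t))\Big].
\end{equation}
Every bracket has absolute value at most $1$, so $n=0$ contributes at most $L$.

We claim that $\phi_n(t)-\bar\phi_n(t)\le1/T$. In epoch $j$ of stage $n$, we have $o_n(t)=\Pr(J_n<j)$ and $\phi_n(t)\le\Pr(J_n\le j)$. If $j>-m$, then $\Pr(J_n=j)\le2\Pr(J_n=j-1)$, so $\phi_n(t)\le3o_n(t)$. If $j=-m$, then $\phi_n(t)\le2^{-m}\le1/T$. In epoch $j$ of stage $n+1$, the same argument applies with $o_n(t)\ge\Pr(J_{n+1}>j)$ and $\phi_n(t)\le\Pr(J_{n+1}\ge j)$. This proves the claim.

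At most two weights are nonzero in each slot, so replacing $\phi_n$ by $\bar\phi_n$ in \eqref{weighted} costs at most $2$. Replacing $\bu(t)$ by $\bu_n$ costs at most $L$ times the length of $\bu$ within stages $n$ and $n+1$. These costs sum to at most $2LP_T$, which proves \eqref{reduction}.
\end{IEEEproof}

\subsection{Analysis of the Exploration Tree}
Fix $p\in\mathcal P$ and its tree. Put $\rho_\omega=\norm{\z_\omega-\z_{\omega^-}}$. For a function $F$ on $\X$, define the surrogate
\[
\tilde F(\theta)=F(\z_\emptyset)+\sum_{\omega\in\Omega}c_\omega(\theta)\big[F(\z_\omega)-F(\z_{\omega^-})\big].
\]

\begin{lem}\label{tree}
The tree has the following properties.
\begin{enumerate}
\item[(a)] Its depth is at most $d$, all its locations lie in $\X$, and $|\Omega|\le CH^d$. The weights of the children of $\alpha$ sum to at most $5c_\alpha$. In particular the walk is well defined and $\sum_\alpha c_\alpha(\theta)\le C$.
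\item[(b)] $|c_\omega(\theta_1)-c_\omega(\theta_2)|\le C\min\{1,\norm{\theta_1-\theta_2}_\infty/\rho_\omega\}$ for all $\omega\in\Omega$ and $\theta_1,\theta_2\in\Theta$.
\item[(c)] If $F$ is convex and $2$-Lipschitz, then $\tilde F(\theta)\le F(\theta)+C\epsilon$ for all $\theta\in\Theta$.
\item[(d)] For such $F$, $\E F(Z_j)\le\ip{\tilde F,p}+C\epsilon$ for $0\le j\le d$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
We first record three facts about the functions $\psi_{\be,r}$. First, $\psi_{\be,r}$ vanishes outside the convex set
\[
A_{\be,r}=\{\y:\ \ip{\be,\y}\ge r,\ \norm\y_\infty\le5r\}.
\]
Second, $\Psi=\sum_{\be,r}\psi_{\be,r}$ is at most $1$, and $\Psi(\y)=1$ if $2\epsilon\le\norm\y_\infty\le1$. Indeed, for such $\y$ there is a label with $\ip{\be,\y}=\norm\y_\infty\in[2r,4r)$, and then $\tilde\psi_{\be,r}(\y)=1$. Consequently
\begin{equation}\label{defect}
(1-\Psi(\y))\norm\y\le C\epsilon\qquad\text{whenever }\norm\y_\infty\le1 .
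\end{equation}
Third, $\chi_{\be,r}(\y)=\psi_{\be,r}(\y)\ip{\be,\y}/r$ takes values in $[0,5]$ and is $(C/r)$-Lipschitz on $\R^d$. To see this, note that on $A_{\be,r}$ only labels with $r/5\le r'\le5r$ contribute to the denominator of $\psi_{\be,r}$. There are at most $10d$ of them, each $\tilde\psi_{\be',r'}$ is $(5/r)$-Lipschitz, and the denominator is at least $1$. This gives the bound on $A_{\be,r}$. It extends to $\R^d$ because $\chi_{\be,r}$ is continuous and vanishes outside that set.

Below, $\alpha$ is a node, $\y=\theta^\alpha-\z_\alpha$, and $\omega$ is a child of $\alpha$ with label $(\be,r)$.

(a) If $c_\omega(\theta)>0$, then $\y\in A_{\be,r}$, so $1\le\ip{\be,\y}/r\le5$. This bounds the sum of the children's weights. It also shows that $\theta^\omega$ lies on the segment from $\z_\alpha$ to $\theta^\alpha$. By induction, all points and locations lie in $\X$, and $\norm\y_\infty\le1$.

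Call a coordinate \emph{pinned} at $\alpha$ if that coordinate of $\theta^\alpha$ is the same for all $\theta$ with $c_\alpha(\theta)>0$. Such a coordinate of $\y$ is zero, so it remains pinned at $\omega$. The coordinate of $\be$ is not pinned at $\alpha$, since $\ip{\be,\y}\ge r$ for some $\theta$. It is pinned at $\omega$, since $\ip{\be,\theta^\omega-\z_\alpha}=r$. At depth $d$ all coordinates are therefore pinned, $\y=0$, and there are no children. Each node has at most $2dH$ children, which bounds $|\Omega|$.

(b) Write $r_\omega=r$. Where $c_\omega>0$ we have $\norm{\theta^\omega-\z_\alpha}_\infty\le5r_\omega$ and $\ip{\be,\theta^\omega-\z_\alpha}=r_\omega$. Averaging gives $r_\omega\le\rho_\omega\le Cr_\omega$, and also $\norm{\theta^\omega-\z_\omega}_\infty\le10r_\omega$. The last inequality shows that the radius of any child of $\omega$ is at most $10r_\omega$.

On $A_{\be,r}$, the derivative of $\y\mapsto r\y/\ip{\be,\y}$ in a direction $\y'$ is
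\[
\frac r{\ip{\be,\y}}\Big(\y'-\y\frac{\ip{\be,\y'}}{\ip{\be,\y}}\Big).
\]
This map is thus $6$-Lipschitz for $\norm\cdot_\infty$. By induction, $\norm{\theta_1^\omega-\theta_2^\omega}_\infty\le6^{|\omega|}\norm{\theta_1-\theta_2}_\infty$ whenever both weights are positive. Since $c_\omega=c_\alpha\chi_{\be,r}(\y)$,
\[
|c_\omega(\theta_1)-c_\omega(\theta_2)|\le5|c_\alpha(\theta_1)-c_\alpha(\theta_2)|+\min\{c_\alpha(\theta_1),c_\alpha(\theta_2)\}\frac{C\norm{\theta_1-\theta_2}_\infty}{r_\omega}.
\]
This also holds when one of the weights at $\alpha$ is zero. The root weight is constant, and $1/r_\alpha\le10/r_\omega$ for a non-root parent. Induction over at most $d$ levels now bounds the left side by $C\norm{\theta_1-\theta_2}_\infty/r_\omega$. Together with $c_\omega\le C$ and $\rho_\omega\le Cr_\omega$, this proves (b).

(c) Fix $\theta$. Put $G_\alpha=c_\alpha(\theta)[F(\theta^\alpha)-F(\z_\alpha)]$, with $G_\alpha=0$ if the weight is zero. Where $c_\omega>0$, convexity on the segment from $\z_\alpha$ to $\theta^\alpha$ gives
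\[
F(\theta^\alpha)-F(\z_\alpha)\ge\frac{\ip{\be,\y}}r\big[F(\theta^\omega)-F(\z_\alpha)\big].
\]
Multiply by $c_\alpha\psi_{\be,r}(\y)$ and sum over the labels. By \eqref{defect}, the omitted part $(1-\Psi(\y))G_\alpha$ is at least $-C\epsilon c_\alpha$. Hence, at every node including the leaves,
\[
G_\alpha\ge\sum_{\omega:\,\omega^-=\alpha}\Big(G_\omega+c_\omega\big[F(\z_\omega)-F(\z_\alpha)\big]\Big)-C\epsilon c_\alpha .
\]
Sum over all nodes. Every $G_\omega$ with $\omega\in\Omega$ cancels, and $G_\emptyset=F(\theta)-F(\z_\emptyset)$. This is (c).

(d) By \eqref{child}, $c_\omega(\theta^\omega-\z_\alpha)=c_\alpha\psi_{\be,r}(\y)\y$. By the definition of $\z_\alpha$, $\E_p[c_\alpha\y]=0$. Therefore
\[
\sum_{\omega:\,\omega^-=\alpha}\bar c_\omega(\z_\omega-\z_\alpha)=\E_p[c_\alpha\Psi(\y)\y]=-\E_p[c_\alpha(1-\Psi(\y))\y],
\]
which has norm at most $C\epsilon\bar c_\alpha$ by \eqref{defect}. The function $F$ extends to a convex $2$-Lipschitz function on $\R^d$, so it has a subgradient of norm at most $2$ at each $\z_\alpha$. Applying the subgradient inequality at the nodes of depth $i-1$ gives
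\[
\mathcal J_i:=\sum_{|\omega|=i}\bar c_\omega\big[F(\z_\omega)-F(\z_{\omega^-})\big]\ge-C\epsilon .
\]
The walk visits $\omega$ with probability $5^{-|\omega|}\bar c_\omega$. Thus
\[
\E F(Z_j)=F(\z_\emptyset)+\sum_{i=1}^j5^{-i}\mathcal J_i,\qquad \ip{\tilde F,p}=F(\z_\emptyset)+\sum_{i=1}^d\mathcal J_i .
\]
The second expression minus the first is a combination of the $\mathcal J_i$ with coefficients in $[0,1]$. It is therefore at least $-C\epsilon$.
\end{IEEEproof}

\subsection{Analysis of the Planner and Proof of Theorem \ref{upper}}
In the next lemma, the rounds of one copy of the planner are numbered consecutively.

\begin{lem}\label{planner}
Let $F_1,\dots,F_N$ be fixed convex $2$-Lipschitz functions on $\X$. Suppose that $|Y_n|\le31\sqrt{\norm{\bb_n-\ba_n}+v}$. Suppose also that the mean of $Y_n$, given the pair and the planner's history, is within $48\epsilon$ of $F_n(\bb_n)-F_n(\ba_n)$. Then, for every fixed sequence $\bu_1,\dots,\bu_N\in\X$ of path length at most $P$,
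\[
\sum_{n=1}^N\E\Big[\frac{F_n(\ba_n)+F_n(\bb_n)}2-F_n(\bu_n)\Big]\le CH^{2d+1}\epsilon N+\frac{CH^2}\epsilon\Big(1+P+\frac{vP}\epsilon\Big).
\]
\end{lem}

\begin{IEEEproof}
\emph{Reduction to linear losses.} Let $p_n$ and $\ell_n$ be the state and the estimate \eqref{estimate} in round $n$. Let $\E_n$ denote expectation given the grid and the earlier rounds. Let $\theta_n\in\Theta$ lie in the same finest cube as $\bu_n$. Define $p_n^\star\in\mathcal P$ as $1-\epsilon$ times the point mass at $\theta_n$, plus $\epsilon$ times the uniform distribution.

The terms containing $M_\omega$ in \eqref{estimate} cancel in expectation. By Lemma~\ref{tree}(a),
\[
\big|\E_n\ell_n(\theta)-\tilde F_n(\theta)+F_n(\z_\emptyset)\big|\le C\epsilon\qquad\text{for all }\theta .
\]
Lemma~\ref{tree}(c) and the Lipschitz bound give $\ip{\tilde F_n,p_n^\star}\le F_n(\bu_n)+C\epsilon$. Together with Lemma~\ref{tree}(d), these yield
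\begin{equation}\label{linear}
\E_n\Big[\frac{F_n(\ba_n)+F_n(\bb_n)}2-F_n(\bu_n)\Big]\le\E_n\ip{\ell_n,p_n-p_n^\star}+C\epsilon .
\end{equation}
The function $\mathcal D$ is the Bregman divergence of $\sum_kw_k\sum_{Q\in\mathcal Q_k}p(Q)\ln p(Q)$. The optimality condition for \eqref{update} therefore gives
\begin{equation}\label{md}
\epsilon\ip{\ell_n,p_n-p_n^\star}\le\mathcal D(p_n^\star\|p_n)-\mathcal D(p_n^\star\|p_{n+1})+S_n,\qquad S_n:=\epsilon\ip{\ell_n,p_n-p_{n+1}}-\mathcal D(p_{n+1}\|p_n).
\end{equation}

\emph{The divergence terms.} Let $\Phi(p^\star,p)=-\sum_kw_k\sum_{Q\in\mathcal Q_k}p^\star(Q)\ln p(Q)\ge0$. The difference of divergences in \eqref{md} equals $\Phi(p_n^\star,p_n)-\Phi(p_n^\star,p_{n+1})$. For $p\in\mathcal P$ we have $0\le-\ln p(Q)\le\ln(|\Theta|/\epsilon)\le CH$. Let $N_k$ count the indices $n$ for which $\bu_n$ and $\bu_{n+1}$ lie in different cubes of $\mathcal Q_k$. The sum of these differences over $n$ is at most
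\[
\Phi(p_1^\star,p_1)+\sum_{n<N}\big[\Phi(p_{n+1}^\star,p_{n+1})-\Phi(p_n^\star,p_{n+1})\big]\le CH\sum_{k=0}^Hw_k(1+N_k).
\]
The random shift separates two points at level $k$ with probability at most $2^k$ times their $\ell_1$ distance. Hence $\E N_k\le\sqrt d\,2^kP$, and the expectation of the last display is at most
\begin{equation}\label{penalty}
CH^2(1+P+vP/\epsilon).
\end{equation}

\emph{The term $S_n$.} Drop the index $n$. For $Q\in\mathcal Q_k$, let $\ell_Q\ge0$ be the minimum of $\ell$ on $Q\cap\Theta$ minus its minimum on the parent cube. For $k=0$, use all of $\Theta$ as the parent. Then $\ell(\theta)=\min\ell+\sum_{Q\ni\theta}\ell_Q$, where the sum runs over all levels. For $a\ge0$ and $x,x'>0$,
\[
a(x-x')-\Big(x'\ln\frac{x'}x-x'+x\Big)\le x(e^{-a}-1+a)\le\frac{xa^2}2 .
\]
Apply this to each cube with $a=\epsilon\ell_Q/w_k$, multiply by $w_k$, and sum. If $\theta\in Q\in\mathcal Q_k$, then
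\[
\ell_Q\le\Delta_k\ell(\theta):=\max\big\{\ell(\theta)-\ell(\theta'):\ \theta'\in\Theta,\ \norm{\theta'-\theta}_\infty\le2^{1-k}\big\}.
\]
We obtain
\begin{equation}\label{stability}
S_n\le\frac{\epsilon^2}2\sum_{k=0}^H\frac{\E_p[(\Delta_k\ell)^2]}{w_k}.
\end{equation}

The operator $\Delta_k$ is non-negative and subadditive, so the two terms of \eqref{estimate} can be treated separately at the cost of a factor $2$. Put $\kappa_\omega=\min\{1,2^{-k}/\rho_\omega\}$. The size of a report and the variation of its weight are related by
\begin{equation}\label{cancel}
M_\omega^2\kappa_\omega=31^2(\rho_\omega+v)\kappa_\omega\le31^2w_k .
\end{equation}
Since $c_\omega\ge0$, Lemma~\ref{tree}(b) gives $\Delta_kc_\omega\le\min\{c_\omega,C\kappa_\omega\}$, and so $(\Delta_kc_\omega)^2\le Cc_\omega\kappa_\omega$. Also $0\le Y+M_\omega\le2M_\omega$. The first term of \eqref{estimate} therefore contributes to $\E_n\E_p[(\Delta_k\ell)^2]$ at most
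\[
C\sum_{\omega\in\Omega}\pi_\omega\frac{M_\omega^2\,\bar c_\omega\kappa_\omega}{\pi_\omega^2}\le C|\Omega|w_k ,
\]
by \eqref{cancel} and $\bar c_\omega/\pi_\omega\le d5^d$. Applied to the second term of \eqref{estimate}, $\Delta_k$ gives at most $C\sum_\omega M_\omega\kappa_\omega\le C|\Omega|\sqrt{w_k}$, because $\kappa_\omega\le\sqrt{\kappa_\omega}$. Substituting in \eqref{stability},
\[
\E_nS_n\le C\epsilon^2H\big(|\Omega|+|\Omega|^2\big)\le C\epsilon^2H^{2d+1}.
\]
Now sum \eqref{md} over $n$, divide by $\epsilon$, and use \eqref{penalty} and \eqref{linear}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{upper}]
Feasibility follows from Lemma~\ref{pilot} and (A4). Since $\epsilon\ge1/T$, the same lemma shows that each copy of the planner satisfies the hypotheses of Lemma~\ref{planner}. The odd and even subsequences of $(\bu_n)$ each have path length at most $P_T$. By \eqref{reduction} and $NL\le T+L$,
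\[
\E[\Reg_T(\bu)]\le CH^{2d+1}\epsilon(T+L)+\frac{CH^2L}\epsilon\Big(1+P_T+\frac{vP_T}\epsilon\Big).
\]
The second term absorbs $CH^{2d+1}\epsilon L$, since $H^{2d+1}\epsilon^2\le C$. Finally, $H\le\log_2T$, $L\le C(\log T)/v$, and $3\le2d+1$.
\end{IEEEproof}

\subsection{Information Gained per Distance Travelled}
All three lower bounds use the following adaptation of the construction in \cite{ddkp}. Put $\Lambda=\lceil\log_2T\rceil+2$.

\begin{lem}\label{info}
For $n\le T$, there are random offsets $\bar W_1,\dots,\bar W_n\in[-\frac12,\frac12]$ with the following property. Let $h_+,h_-:\X\to[0,\frac12]$ and $\delta=h_+-h_-$ satisfy $h_++h_-\ge2\gamma$ and $|\delta|\le2\gamma$. Let $\sigma$ be an independent uniform sign. Run any policy, from a start independent of $\sigma$ and the offsets, on the losses $f_t=h_\sigma+\bar W_t$. Put
\[
\mathcal L=\E\sum_{t=2}^n\big|\delta(\xh(t))-\delta(\xh(t-1))\big| .
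\]
If $\gamma(\gamma+\mathcal L)\le1/(512\Lambda^3)$, then $\E\sum_{t=1}^nh_\sigma(\xh(t))\ge\gamma n/2$.
\end{lem}

\begin{IEEEproof}
Let $t^-$ be $t$ with its lowest nonzero binary digit removed. Set $W_0=0$ and $W_t=W_{t^-}+\eta_t$, where the $\eta_t$ are independent centered Gaussians of variance $1/(32\Lambda^2)$. Let $\bar W_t$ be $W_t$ clipped to $[-\frac12,\frac12]$. Each $W_t$ is a sum of at most $\Lambda$ increments. The probability that any clipping occurs is therefore at most $\beta=2Te^{-4\Lambda}$.

Let $\mathbb P_\pm$ be the law of the policy's seed and readings given $\sigma=\pm$. Let $\mathbb Q_\pm$ be the same law with unclipped offsets, the policy being extended arbitrarily to all real readings. The total variation distance between $\mathbb P_\pm$ and $\mathbb Q_\pm$ is at most $\beta$.

Put $\delta_t=\delta(\xh(t))$, $\delta_0=0$, and $\mathcal V=\sum_{t=1}^n(\delta_t-\delta_{t^-})^2\le T$. Given the past, reading $t$ is Gaussian with variance $1/(32\Lambda^2)$ under both $\mathbb Q_+$ and $\mathbb Q_-$, and the two means differ by $\delta_t-\delta_{t^-}$. By the chain rule,
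\[
\mathrm{KL}(\mathbb Q_+\|\mathbb Q_-)=16\Lambda^2\,\E_{\mathbb Q_+}\mathcal V\le16\Lambda^2\big(\E_{\mathbb P_+}\mathcal V+T\beta\big).
\]
The intervals $(t^-,t]$ are dyadic, so each integer lies in at most $\Lambda$ of them. Hence
\[
\mathcal V\le4\gamma\sum_{t=1}^n|\delta_t-\delta_{t^-}|\le4\gamma\Lambda\Big(2\gamma+\sum_{t=2}^n|\delta_t-\delta_{t-1}|\Big).
\]
For one of the two signs, say $+$, the last sum has conditional mean at most $\mathcal L$. Then $\E_{\mathbb P_+}\mathcal V\le1/(64\Lambda^2)$. Since $T\le2^{\Lambda-2}$ and $\Lambda\ge4$, we also have $16\Lambda^2T\beta\le0.01$. The divergence is thus at most $0.26$. By Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $\sqrt{0.13}+2\beta\le\frac12$. For each $t$ it follows that
\[
\E h_\sigma(\xh(t))\ge\frac12\int(h_++h_-)(\xh(t))\,d(\mathbb P_+\wedge\mathbb P_-)\ge\frac\gamma2 .
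\]
Summing over $t$ proves the lemma.
\end{IEEEproof}

The offsets cancel in the regret. The instances below are drawn independently of the policy, so a lower bound on their average also holds for some fixed instance.

\subsection{Proof of Theorem \ref{minimax}}
\begin{IEEEproof}
\emph{Upper bound.} Put $\epsilon_0=\max\{\sqrt{(1+P)/(vT)},(P/T)^{1/3}\}\ge T^{-1/2}$. If $\epsilon_0>1$, use $\Reg_T\le T$. Otherwise choose a dyadic $\epsilon\le1/2$ in $[\epsilon_0/2,\epsilon_0]$, which is at least $1/T$ because $T\ge4$. The parenthesis in Theorem~\ref{upper} is then at most $7\epsilon_0T\le7\mathcal B(T,v,P)$.

\emph{Lower bound.} For $0<\rho\le1$ and $0<\gamma\le\rho/4$, choose $\z_+,\z_-\in\X$ at distance $\rho$, and put
\begin{equation}\label{hard}
h_\pm(\x)=\frac{2\gamma}\rho\norm{\x-\z_\pm}.
\end{equation}
These functions satisfy the conditions of Lemma~\ref{info}, and $\delta$ is $(4\gamma/\rho)$-Lipschitz. The resulting utilities satisfy (A2).

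Let $\bar v=\min\{v,P/T\}$ and $n=\min\{T,8\lceil\rho/\bar v\rceil\}$, with $n=T$ if $P=0$. Use $\lfloor T/n\rfloor$ phases of length $n$, each with a fresh sign and fresh offsets. Any remaining slots have zero loss. The benchmark starts at the point $\z_\sigma$ of the first phase. In each later phase it moves straight to the new $\z_\sigma$ during the first $n/8$ slots, and then stays there. Its steps have length at most $\bar v$, so its path length is at most $P$. Its sum of $h_\sigma$ over a phase is at most $\gamma n/4$.

In each phase, conditionally on the past, $\mathcal L\le4\gamma n\min\{1,v/\rho\}$. Suppose that
\begin{equation}\label{condition}
\gamma^2\big(1+4n\min\{1,v/\rho\}\big)\le\frac1{512\Lambda^3}.
\end{equation}
Lemma~\ref{info} then gives expected regret at least $\lfloor T/n\rfloor\gamma n/4\ge\gamma T/8$. We make two choices of $(\rho,\gamma)$.

First take $\rho=1$. Then $n\le\min\{T,16/\bar v\}$. Treating $P\le1$ and $P>1$ separately gives $vn\le32\max\{1,vT/(1+P)\}$. So \eqref{condition} holds for
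\[
\gamma=c\Lambda^{-3/2}\min\big\{1,\sqrt{(1+P)/(vT)}\big\}
\]
with $c$ small. If $P=0$ or $P>vT$, this already proves the theorem.

Otherwise $\bar v=P/T\le1$. Take also $\gamma=c\Lambda^{-3/2}(P/T)^{1/3}$ and $\rho=4\gamma$. Now $n\le8+32\gamma T/P$, so the left side of \eqref{condition} is at most
\[
33\gamma^2+128\gamma^3T/P\le(33c^2+128c^3)\Lambda^{-3}.
\]
Again \eqref{condition} holds for small $c$. The larger of the two lower bounds is at least half their sum.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{roads}}
\begin{IEEEproof}
The Bunt--Motzkin theorem \cite{schneider} states that a nonempty closed subset of $\R^d$ is convex if every point of $\R^d$ has a unique nearest point in it. Hence some point $\mathbf o$ has two distinct nearest points $\z_+,\z_-\in\X$, at a common distance $R$. Let $\rho=\norm{\z_+-\z_-}$, let $I$ be the segment between them, and put $D(\x)=\min_\pm\norm{\x-\z_\pm}$.

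For $\x\in\X$, let $\bq$ be its nearest point on $I$. Then
\[
R^2-\norm{\bq-\mathbf o}^2=\norm{\bq-\z_+}\,\norm{\bq-\z_-}\ge\rho D(\bq)/2 .
\]
Since $\norm{\x-\mathbf o}\ge R$, we get $\norm{\x-\bq}\ge R-\norm{\bq-\mathbf o}\ge\rho D(\bq)/(4R)$. Therefore
\begin{equation}\label{chord}
D(\x)\le A\operatorname{dist}(\x,I),\qquad A=1+4R/\rho .
\end{equation}

Take $v_\X=\rho/2$. Any step from $\x$ to $\x'$ of length at most $v_\X$ satisfies $\norm{\x-\x'}\le D(\x)+D(\x')$. If the same point $\z_\pm$ is nearest to both, this is the triangle inequality. Otherwise $D(\x)+D(\x')\ge\rho-v_\X=v_\X$. By \eqref{chord},
\begin{equation}\label{toll}
P_T(\xh)\le2A\sum_{t=1}^T\operatorname{dist}(\xh(t),I).
\end{equation}

For $\gamma\le\rho/8$, apply Lemma~\ref{info} with $n=T$ and
\[
h_\pm(\x)=\frac14\operatorname{dist}(\x,I)+\frac{2\gamma}\rho\norm{\x-\z_\pm}.
\]
The resulting utilities satisfy (A2) on the convex hull of $\X$. The regret against the fixed point $\z_\sigma$ is $\sum_th_\sigma(\xh(t))$, which is at least $P_T(\xh)/(8A)$ by \eqref{toll}. If its mean exceeds $T^{2/3}$, we are done. Otherwise $\mathcal L\le32A\gamma T^{2/3}/\rho$. The hypothesis of the lemma then holds for $\gamma=c'\Lambda^{-3/2}T^{-1/3}$, with $c'>0$ depending only on $\X$. The expected regret is at least $\gamma T/2$, as required.

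The last assertion follows from this bound and Theorem~\ref{minimax} with $P=0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{energy}}
\begin{IEEEproof}
\emph{Upper bound in (i).} Run OSA with $v=\epsilon^{1/\nu}$. It uses energy at most $\epsilon T$, and the energy of the benchmark is non-negative. Since $v\ge\epsilon$, Theorem~\ref{upper} bounds the energy-aware regret by
\begin{equation}\label{tuning}
\tilde{\mathcal O}\big(\epsilon T+\epsilon^{-1-1/\nu}+P\epsilon^{-2}\big).
\end{equation}
Choose a dyadic $\epsilon\le1/2$ within a factor $2$ of $\max\{T^{-\nu/(2\nu+1)},(P/T)^{1/3}\}$.

\emph{Upper bound in (ii).} Let $\boldsymbol\xi_t=\nabla e_t(0)$, so that $\norm{\boldsymbol\xi_t}\le3$. The Hessian of $\norm\cdot^3$ has norm at most $12$ on the ball of radius $2$. Hence, for $\norm\Delta\le1$,
\begin{equation}\label{taylor}
0\le e_t(\Delta)-e_t(0)-\ip{\boldsymbol\xi_t,\Delta}\le6\norm\Delta^2 .
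\end{equation}
For steps of length at most $v$, the energy-aware regret is thus at most
\[
\Reg_T(\bu)+\sum_{t<T}\ip{\boldsymbol\xi_t,\xh(t+1)-\xh(t)}+6v^2T+3P .
\]
We give the linear term to the planner. Put
\[
\boldsymbol\Xi_n=\sum_{t<T}\big(\phi_n(t+1)-\phi_n(t)\big)\boldsymbol\xi_t .
\]
The weight $\phi_n$ is unimodal with values in $[0,1]$, so $\norm{\boldsymbol\Xi_n}\le6\le L$. The vector $\boldsymbol\Xi_n$ is deterministic and is known at the end of stage $n+1$. Let the pilot report $Y_n+\ip{\boldsymbol\Xi_n,\bb_n-\ba_n}/L$. The independence argument in Lemma~\ref{pilot} is unaffected, so \eqref{reduction} still holds. Lemma~\ref{planner} now applies to the $2$-Lipschitz functions $F_n+\ip{\boldsymbol\Xi_n,\cdot}/L$.

By the same independence, $\E\xh(t)=\sum_n\phi_n(t)\E[(\ba_n+\bb_n)/2]$. Set $\bu_0=\mathbf s$ and $\tilde\bu(t)=\sum_n\phi_n(t)\bu_n$. Then
\[
\E\sum_{t<T}\ip{\boldsymbol\xi_t,\xh(t+1)-\xh(t)}=\sum_{n=1}^N\E\Big\langle\boldsymbol\Xi_n,\frac{\ba_n+\bb_n}2-\bu_n\Big\rangle+\sum_{t<T}\ip{\boldsymbol\xi_t,\tilde\bu(t+1)-\tilde\bu(t)} .
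\]
The path $\tilde\bu$ moves monotonically along the polygon $\bu_0,\bu_1,\dots$, so the last sum is at most $3(1+P)$. The first sum on the right, added to the last term of \eqref{reduction}, is $L$ times the regret of the two planners on the modified functions. The bound of Theorem~\ref{upper} therefore holds for the energy-aware regret, with the additional terms $6v^2T+3+6P$. Taking $v=\sqrt\epsilon$ gives \eqref{tuning} with $\nu=2$.

\emph{First term of the lower bounds.} For (i), use \eqref{hard} with $\rho=1$, a single phase of length $T$, the fixed benchmark $\z_\sigma$, and $\gamma=c\Lambda^{-3/2}T^{-\nu/(2\nu+1)}$. On this instance $\Reg_T\ge0$. If the expected energy exceeds $T^{(\nu+1)/(2\nu+1)}$, we are done. Otherwise Jensen's inequality gives $\E P_T(\xh)\le T^{2\nu/(2\nu+1)}$, and hence $\mathcal L\le4\gamma T^{2\nu/(2\nu+1)}$. For small $c$, Lemma~\ref{info} gives $\E\Reg_T\ge\gamma T/2$.

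For (ii), take a constant current $\mathbf v_o$ of norm $V$. The tangent inequality for $s\mapsto s^{3/2}$ at $s=V^2$ gives
\[
e_t(\Delta)-e_t(0)\ge-3V\ip{\mathbf v_o,\Delta}+\tfrac32V\norm\Delta^2 .
\]
Along the agent's trajectory, the linear terms telescope to at least $-3$. On the preceding instance with $\nu=2$, the energy-aware regret is therefore at least $V$ times its value in (i), minus $3$. Its mean is $\tilde\Omega(T^{3/5})$ for large $T$.

\emph{Second term of the lower bounds.} Apply Theorem~\ref{minimax} with $v=1$, which restricts no policy, and with path budget $P'=c_1P/\Lambda^3$. It gives $\E\Reg_T\ge c\Lambda^{-3/2}T^{2/3}P'^{1/3}$. In (i), the benchmark uses energy at most $P'$. In (ii), keep the constant current. By \eqref{taylor} the benchmark then uses at most $\sum_te_t(0)+9P'$, and the agent uses at least $\sum_te_t(0)-3$.

Since $P\le T$, we have $P'\le c_1^{2/3}\Lambda^{-2}T^{2/3}P'^{1/3}$. For a sufficiently small absolute constant $c_1$, the expected energy-aware regret in both cases is thus at least $c\Lambda^{-5/2}T^{2/3}P^{1/3}-3$. Taking the larger of this and the first lower bound, which tends to infinity with $T$, completes the proof.
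\end{IEEEproof}

\end{document}
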